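# Exact Masked Diffusion Teachers Need Nearly √L Rounds: A Tight Lower Bound for Parallel Sampling and Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked Diffusion Language Models (DLMs) are accelerated by parallel decoding and by distillation, and the theory of both usually starts from an exact teacher. How far an exact teacher can be accelerated has remained open. For sequences of length $L$, $\widetilde O(\sqrt L)$ rounds of parallel teacher calls always suffice, while the best lower bound was $\widetilde\Omega(L^{1/3})$. We close this gap for every polynomial vocabulary size $N\ge\sqrt L$. A sampler that makes polynomially many calls needs $\Omega(\sqrt L/\log^{3/2}L)$ rounds, even if the teacher returns the true conditionals, with infinite precision, on every input. The proof has two ingredients. A random tree of forbidden tokens hides nearly $\sqrt L$ layers of structure behind sharp thresholds. A small random polynomial added to the density then prevents exact arithmetic from exposing these layers early. The bound survives unlimited training of a student of polynomial size that calls the frozen teacher. With $R$ rounds, for $R$ below the threshold, its inverse distillation loss is $\Omega(L/R^2)$.

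## 1 Introduction

Masked DLMs (Austin et al., 2021; Sahoo et al., 2024; Shi et al., 2024) learn the conditional law of each masked token given the visible ones. Revealing one token per call gives a correct sample after $L$ sequential calls. Their promise of low latency depends on how much of this sequential work can be removed.

One approach is distillation (Deschenaux & Gulcehre, 2025; Li et al., 2026; Hoogeboom et al., 2026). Inverse-distilled Diffusion Language Models (IDLM; Li et al., 2026) reduce a 1024-step masked teacher to 16 steps. Their theory shows that, for an exact teacher, the ideal objective vanishes only at the data distribution. It does not say how many steps a student needs to get there.

Without training, this question is known as *parallel sampling via counting*. Anari, Gao & Rubinstein (2024) proved that $\widetilde O(L^{2/3})$ rounds of polynomially many exact calls suffice and that $\widetilde\Omega(L^{1/3})$ are necessary. Anari et al. (2025) improved the upper bound to $\widetilde O(\sqrt L)$. To our knowledge, the lower bound has not moved.

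We show that the correct exponent is $1/2$. There are two obstacles. The first is statistical: the known hard instances split the positions into hidden parts, and random fluctuations across the parts limit them to about $L^{1/3}$ levels. The second is arithmetic: an exact teacher reports arbitrarily small deviations, so structure that is statistically negligible can still be read from its answers.

**Contributions.**

1. We prove an $\Omega(\sqrt L/\log^{3/2}L)$ round lower bound for exact masked teachers, which is tight up to logarithmic factors (§3.1).
2. We extend it to trained students and obtain a lower bound on their IDLM loss (§3.1).
3. We introduce a hard distribution with sharp thresholds (§3.2), and a perturbation that hides its deeper levels from infinite-precision queries (§3.3).

## 2 Preliminaries

**Notations.** The vocabulary is $[N]$, the mask token is $m$, and logarithms are natural. A *pattern* is an element $y\in([N]\cup\{m\})^L$. Its size $|y|$ is the number of unmasked positions, and $\emptyset$ is the fully masked pattern. We write $\mathbf 1_y$ for the indicator of the sequences that agree with $y$ at its unmasked positions. For a signed measure $P$ on $[N]^L$, we write $P(\varphi)=\sum_x\varphi(x)P(x)$ and $P(y)=P(\mathbf 1_y)$. A *box* is a product $A=\prod_iA^i$ of subsets of $[N]$, called its sides. A pattern *fits* $A$ if $y^i\in A^i$ at every unmasked position.

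### 2.1 Masked Diffusion Language Models

**Exact teacher.** For a data distribution $p^*$, the masked prediction loss is minimized by
$$f^{*,i}(y)_a=p^*(y^{i\to a})/p^*(y),$$
where $y^{i\to a}$ puts token $a$ at the masked position $i$. If $p^*(y)=0$, the teacher returns a fixed default value. A *teacher call* returns these numbers for all $i$ and $a$. A *counting query* returns the real number $p^*(y)$. One teacher call costs at most $LN+1$ parallel counting queries, so we prove our bounds for counting queries.

**Sampling procedure.** An $R$-round *sampler* is any measurable randomized procedure that submits $R$ successive batches of queries and then outputs a sequence. Each batch may depend on all earlier answers, and computation is free. The model includes adaptive unmasking orders, remasking, rejection sampling and speculative decoding.

### 2.2 Inverse Distillation

**Inverse distillation loss.** Let $\mathcal L(f,q)$ be the sequence-level masked loss of a denoiser $f$ on samples from $q$, with the likelihood weighting. For a student law $p_\theta$,
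$$\mathcal L_{\rm IDLM}(\theta):=\mathcal L(f^*,p_\theta)-\min_f\mathcal L(f,p_\theta)=\mathcal D_{\rm KL}(p_\theta\,\|\,p^*).\tag{1}$$
The equality holds because $\mathcal L$ is the autoregressive cross-entropy averaged over all decoding orders (Ou et al., 2025). The first term is therefore $-\mathbb E_{p_\theta}\log p^*$, and the second is the entropy of $p_\theta$.

**Students.** For conditional generation, there is one distribution $p_c^*$ for each prompt $c$. A *student* is a sampler that also receives a prompt and a parameter string $\theta$. It may query the frozen teacher under any prompt. The string $\theta$ may depend arbitrarily on the whole family $(p_c^*)$, which allows unlimited training data and training time.

## 3 The Round Complexity of Exact Teachers

We state the results in §3.1 and build the hard distribution in §3.2 and §3.3. Section 3.4 outlines the argument, and Appendix A contains the proofs.

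### 3.1 Theoretical Limits of Few-Step Generation

Fix integers $L\ge2$ and $1\le T\le \sqrt L/(72\log^{3/2}L)$, and set
$$N=2T,\qquad \lambda=\Big(\frac{\sqrt L}{72\,T}\Big)^{2/3}\ge\log L,\qquad K=\lfloor e^\lambda\rfloor .\tag{2}$$

**Theorem 3.1 (Round lower bound).** *There is a random pair $(p^*,\mathcal G)$, consisting of a full-support distribution on $[N]^L$ and a set $\mathcal G\subseteq[N]^L$, with two properties.*

1. *Always, $p^*(\mathcal G)\ge1-e^{-\lambda^3/2}$.*
2. *Every sampler that makes at most $K$ exact counting queries in at most $T-1$ rounds outputs an element of $\mathcal G$ with probability at most $e^{-\lambda^3}$. The probability is over the pair and the sampler's randomness.*

*In particular, every such sampler has total variation error at least $1-2e^{-\lambda^3/2}$ on some $p^*$.*

**Corollary 3.2 (Tight exponent).** *Fix $a\ge2$, and let the vocabulary have any size $V$ with $\sqrt L\le V\le L^a$. Let $R^*$ be the least number of rounds in which a sampler with at most $(LV)^a$ teacher calls achieves total variation error at most $1/2$ on every distribution. For large $L$,*
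$$\Omega_a\big(\sqrt L/\log^{3/2}L\big)\le R^*\le O_a\big(\sqrt L\,\log^{7/2}L\big).$$

The upper bound is due to Anari et al. (2025). Theorem 3.1 also covers much larger budgets: with $L^{1/2-\varepsilon}$ rounds, even $\exp(\Omega(L^{2\varepsilon/3}))$ queries do not suffice.

**Training does not remove the barrier.** A student can store information about the distribution before it is asked for a sample. The next theorem allows it to store $K$ bits.

**Theorem 3.3 (Trained students).** *Let there be $K^4$ prompts. Consider a student with parameters $\theta\in\{0,1\}^K$ that makes at most $K$ exact counting queries in at most $T-1$ rounds. There are full-support distributions $(p_c^*)$ on $[N]^L$ such that, for every $\theta$ and a uniformly random prompt $c$,*
$$\mathbb E_c\,\mathrm{TV}(p_{\theta,c},p_c^*)\ge1-\frac2K,\qquad \mathbb E_c\,\mathcal L_{\rm IDLM}(\theta;c)\ge\frac{L}{(144\,T)^2}.$$

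A prompt takes $O(\lambda)$ bits. Since $\theta$ can encode a program, one family $(p_c^*)$ is hard for all architectures whose description, including weights, fits in $K$ bits.

### 3.2 Addressing Wide Thresholds

**Why partitions stop at $L^{1/3}$.** Suppose that each of $T$ levels occupies a hidden set of $L/T$ positions. The thresholds of consecutive levels are then about $L/T^2$ positions apart. The overlap of a query with a hidden set fluctuates by about $\sqrt{L/T}$, so the levels stay ordered only when $T\lesssim L^{1/3}$. We avoid this by letting every position carry the same small amount of evidence about every level.

**A tree of forbidden tokens.** For $1\le r\le T$, put
$$\Delta=\frac LT,\qquad h_r=\log\frac{N-r+1}{N-r}\in\Big[\frac1N,\frac1T\Big],\qquad M_r=\big\lceil e^{h_r(r-1/2)\Delta}\big\rceil .$$
Take a rooted tree of depth $T$ in which each node of depth $r-1$ has $M_r$ children. Each node $v$ carries a box $A_v$. The root carries $[N]^L$. A child's box is obtained by deleting one uniformly random token from each side of its parent's box, independently across sides and children.

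Let $u_v$ be the uniform distribution on $A_v$, and let $\pi_v=(M_1\cdots M_r)^{-1}$ for $v$ of depth $r$. The set $\mathcal G$ is the union of the leaf boxes.

**Sharp thresholds.** Suppose $y$ fits $A_v$, and let $w$ be a child of $v$ of depth $r$. Then
$$\frac{u_w(y)}{u_v(y)}=\begin{cases}e^{h_r|y|}&\text{with probability }e^{-h_r|y|},\\0&\text{otherwise.}\end{cases}\tag{3}$$
Thus one quantity controls both the probability that a child survives the query and the second moment of its contribution. With $\delta=e^{-\Delta/(4N)}=e^{-648\lambda^3}$, we have
$$|y|\ge r\Delta\quad\Longrightarrow\quad M_re^{-h_r|y|}\le2\delta^2\le\delta,\tag{4}$$
$$|y|\le(r-\tfrac34)\Delta\quad\Longrightarrow\quad e^{h_r|y|}/M_r\le\delta.\tag{5}$$
By (4), a long query is unlikely to fit any child. By (5), on a short query the average of the children is close to the parent.

### 3.3 Addressing Exact Arithmetic

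Closeness is not enough against an exact teacher. Tiny deviations could identify a deep node, and the sampler can take linear combinations of answers to cancel their leading terms. We cannot add independent noise to the answers, because they must be the exact marginals of one distribution.

**Noise in the density.** We perturb the distribution itself. Let $k=\lfloor3\lambda\rfloor$ and $\eta=e^{-\lambda^3}$. For every node $v$ and every pattern $z$ with $|z|\le k$, draw an independent $\xi_{v,z}\sim\mathcal N(L,1)$. Define
$$G_v=\eta\sum_{|z|\le k}\xi_{v,z}\mathbf 1_z,\qquad P=\sum_{v\text{ leaf}}\pi_vu_v+\sum_{v}\pi_vG_vu_v .\tag{6}$$
The hard distribution is $p^*=P/P(\emptyset)$, conditioned on the event that all $\xi_{v,z}$ lie in $(0,2L)$.

**Why low degree suffices.** The polynomial $G_v$ has degree only $O(\log K)$, while a query may fix a constant fraction of all tokens. Lemma A.1 shows that a combination of $O(K)$ patterns is nevertheless controlled by its marginals of order $O(\log K)$. Any combination of short queries that cancels the noise must therefore cancel the hidden deviation too.

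### 3.4 Proof Intuition

Suppose the sampler knows the first $r-1$ levels of the tree when it prepares round $r$. Its queries are of two kinds.

| Query size | Effect of level $r$ | Effect of level $r+1$ |
|---|---|---|
| at least $r\Delta$ | no box fits, with high probability | exactly zero |
| less than $r\Delta$ | may be revealed | hidden by the noise at level $r$ |

Each round therefore reveals at most one level, while a correct sample lies in a box of level $T$. Each level contributes about $1/T$ nats of evidence per token, and consecutive thresholds are $L/T$ tokens apart. The margin is about $L/T^2$ nats, which allows $T$ to be nearly $\sqrt L$.

## 4 Related Works

**Distillation of DLMs.** SDTT (Deschenaux & Gulcehre, 2025), IDLM (Li et al., 2026) and D-MMD (Hoogeboom et al., 2026) train few-step students. Gromadskii et al. (2026) study the sequence-level inverse objective for reward fine-tuning. The guarantees in this line of work identify the minimizers of a loss. Theorem 3.3 bounds the loss that a student can attain.

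**Parallel sampling via counting.** The closest work is Anari et al. (2024). Their $\widetilde\Omega(L^{1/3})$ bound uses affine subspaces over a hidden partition, which hide later levels exactly, and it holds for binary tokens. Revealing one level per round goes back to Karp, Upfal & Wigderson (1988). We keep that outline and replace both the instance and the hiding mechanism.

**Other lower bounds for diffusion sampling.** Xun & Price (2026) and Chen & Wang (2026) use the critical windows of random codebooks to bound the number of queries to approximate score oracles. Kou & Wang (2026) prove round lower bounds for Gaussian diffusion, using codebooks of increasing size that are exposed one at a time. Chen, Cong & Li (2025) bound the total number of conditional marginal queries. Wen et al. (2026) bound the depth of samplers that commit factorized batches. These results concern other oracles, other costs or restricted samplers.

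**Techniques.** Nested random codebooks come from superposition coding (Cover, 1972). Hiding a small term under larger noise is known in cryptography as smudging (Asharov et al., 2012). That logarithmic-order information determines a sparse object is central to population recovery (Wigderson & Yehudayoff, 2012) and to rank concentration (Agrawal, Saha & Saxena, 2013). Lemma A.1 is a quantitative statement of this kind. It allows linearly dependent patterns and also controls their sizes, which the thresholds require. The passage to trained students uses the multi-instance argument for advice (see Chung et al., 2020).

## 5 Discussion and Conclusion

For polynomial vocabularies of size at least $\sqrt L$, the worst-case number of rounds needed to sample with an exact masked teacher is $\widetilde\Theta(\sqrt L)$. Neither unlimited precision nor a trained add-on of polynomial size changes this exponent. A guarantee of a larger speedup must use the structure of the data or the internals of the teacher.

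### 5.1 Limitations and Future Work

The result treats the teacher as a black box. The hard distribution has an exponentially long description, so Theorem 3.3 does not cover a student with as many parameters as its teacher. The constants are not optimized, and the bound says nothing at lengths such as $L=1024$. For small vocabularies, the theorem gives $\Omega(\min\{N,\sqrt L/\log^{3/2}L\})$ rounds, so the exponent for binary tokens remains between $1/3$ and $1/2$. The argument also does not extend to uniform diffusion, where (3) fails.

## References

- Agrawal, M., Saha, C., and Saxena, N. Quasi-polynomial hitting-set for set-depth-Δ formulas. STOC, 2013.
- Anari, N., Gao, R., and Rubinstein, A. Parallel sampling via counting. STOC, 2024. arXiv:2408.09442.
- Anari, N., Baronio, C., Chen, C., Haqi, A., Koehler, F., Li, A., and Vuong, T.-D. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
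- Asharov, G., Jain, A., López-Alt, A., Tromer, E., Vaikuntanathan, V., and Wichs, D. Multiparty computation with low communication, computation and interaction via threshold FHE. EUROCRYPT, 2012.
- Austin, J., et al. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.
- Chen, S., Cong, K., and Li, J. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.
- Chen, S. and Wang, L. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- Chung, K.-M., Guo, S., Liu, Q., and Qian, L. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
- Cover, T. Broadcast channels. IEEE Transactions on Information Theory, 1972.
- Deschenaux, J. and Gulcehre, C. Beyond autoregression: Fast LLMs via self-distillation through time. ICLR, 2025.
- Gromadskii, V., et al. IDRF: Inverse-distilled reward fine-tuning of masked discrete diffusion models. arXiv:2610.03641, 2026.
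- Hoeffding, W. Probability inequalities for sums of bounded random variables. JASA, 1963.
- Hoogeboom, E., Ruhe, D., Heek, J., Mensink, T., and Salimans, T. Beyond single tokens: Distilling discrete diffusion models via discrete MMD. arXiv:2603.20155, 2026.
- Karp, R., Upfal, E., and Wigderson, A. The complexity of parallel search. JCSS, 1988.
- Kou, Y. and Wang, Y. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- Li, D., Gushchin, N., Abulkhanov, D., Moulines, E., Oseledets, I., Panov, M., and Korotin, A. IDLM: Inverse-distilled diffusion language models. ICML, 2026. arXiv:2602.19066.
- Ou, J., et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR, 2025.
- Sahoo, S., et al. Simple and effective masked diffusion language models. NeurIPS, 2024.
- Shi, J., et al. Simplified and generalized masked diffusion for discrete data. NeurIPS, 2024.
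- Wen, C., Liang, W., Lu, J., and Lin, Z. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.
- Wigderson, A. and Yehudayoff, A. Population recovery and partial identification. FOCS, 2012.
- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## Appendix A. Proofs

**Notation and numerical bounds.** By (2), $L=5184\,T^2\lambda^3$ and $\lambda\ge\log L$. Together with $L\ge2$, these imply $\lambda\ge16$ and $5(N+1)\le L\le K$. Put
$$\rho=\sqrt{L\lambda},\qquad\Gamma=(5LN)^k,\qquad Z=\sum_{j\le k}\binom Lj,\qquad\bar g=\eta LZ .$$
Every sequence agrees with exactly $Z$ patterns of size at most $k$. Hence $G_v(x)\sim\mathcal N(\bar g,\eta^2Z)$ for every $x$. Direct substitution gives
$$(3/2)^k\ge2K,\qquad 6k\rho\le\Delta/4,\qquad Z\le\Gamma\le e^{6\lambda^2},\qquad 2(T+1)\bar g\le e^{-\lambda^3/2}.\tag{7}$$

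The proof has four parts. We bound sparse combinations of patterns (A.1), show how Gaussian noise hides a deviation from adaptive queries (A.2), and apply both facts to the tree (A.3). We then induct over rounds (A.4).

### A.1 Sparse Combinations of Patterns

Let $A$ be a box with at most $L$ sides, each of size between $2$ and $N$. For a pattern $y$ that fits $A$, let $\mu_y$ be the uniform distribution on the sequences in $A$ that agree with $y$. For a signed measure $\mu$ on $A$, let $\|\mu\|_j=\max_{|z|\le j}|\mu(z)|$.

**Lemma A.1 (Low-order marginals control sparse combinations).** *Let $j\ge0$ be an integer. Let $\mu$ be a linear combination of at most $\min\{2K,(3/2)^j\}$ measures $\mu_y$ with $|y|\le s$. Then $\mu$ has a representation $\mu=\sum_yc_y\mu_y$ in which*
$$|y|\le s+6j\rho\ \text{ for every term},\qquad\sum_y|c_y|\le(5LN)^j\|\mu\|_j .$$

*Proof.* Call $\sum|c_y|$ the cost of a representation. We have $\mu_y=\bigotimes_ie_{y^i}$, where $e_b$ is the point mass at token $b$ and $e_m$ is the uniform distribution on the corresponding side. For any position $i$, a signed measure decomposes as $\nu=\sum_be_b\otimes\nu_b$. We call the measures $\nu_b$ on the remaining positions its *slices* at $i$. They satisfy $\|\nu_b\|_{j-1}\le\|\nu\|_j$.

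We induct on $j$, for all boxes and all $s$. If $j=0$, then $\mu=c\mu_y$ with $|c|=\|\mu\|_0$. Now let $j\ge1$. Let $Y$ be the list of patterns in the given combination, counted with multiplicity, and put $C=(5LN)^{j-1}\|\mu\|_j$.

*Case 1: at some position $i$, every value, including $m$, occurs in fewer than $|Y|/3$ patterns.* The slice $\mu_b$ involves only terms with $y^i\in\{b,m\}$, so it has at most $2|Y|/3$ terms. Apply the induction hypothesis to each slice and restore position $i$. The sizes are at most $s+6(j-1)\rho+1$, and the cost is at most $NC$.

*Case 2: at every position $i$, some value $a^i$ occurs in at least $|Y|/3$ patterns.* These values form a pattern $a$. Let $\Pi_i$ be the linear operator that sums out position $i$ and replaces it by $e_{a^i}$. It does not increase $\|\cdot\|_j$. For a list $I=(i_1,\dots,i_\ell)$ of distinct positions, put $\Pi_I=\Pi_{i_1}\cdots\Pi_{i_\ell}$. Telescoping gives
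$$\mu=\Pi_I\mu+E,\qquad E=\sum_{t=1}^{\ell}(\mathrm{Id}-\Pi_{i_t})\,\Pi_{i_1}\cdots\Pi_{i_{t-1}}\mu.\tag{8}$$
A *hybrid* is a pattern of $Y$ whose entries at $i_1,\dots,i_{t-1}$ have been replaced by those of $a$, for some $t\le\ell$. Call $I$ *admissible* if all hybrids have size at most $s+5\rho$.

Suppose $I$ is admissible. In the $t$-th summand of $E$, all terms with $y^{i_t}=a^{i_t}$ vanish. Each slice of that summand at $i_t$ is therefore a combination of at most $2|Y|/3$ terms of size at most $s+5\rho$. Its $\|\cdot\|_{j-1}$ norm is at most $2\|\mu\|_j$. By induction, $E$ has a representation of cost at most $2LNC$, with sizes at most
$$s+5\rho+6(j-1)\rho+1\le s+6j\rho .$$
It remains to choose $I$ and to handle $\Pi_I\mu$.

*Case 2a: $|a|\le s+2\rho$.* List all positions in uniformly random order. For fixed $y$ and $t$, the size of the hybrid is $|y|$ plus a sum of at most $L$ values from $\{-1,0,1\}$ sampled without replacement. Its mean lies between $|y|$ and $|a|$. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), it exceeds its mean by more than $3\rho$ with probability at most $e^{-9\rho^2/(2L)}=e^{-9\lambda/2}$. There are at most $2KL\le2e^{2\lambda}$ pairs $(y,t)$, so an admissible order exists. For this order, $\Pi_I\mu=\mu(\emptyset)\mu_a$. The total cost is at most $\|\mu\|_j+2LNC\le5LNC$.

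*Case 2b: $|a|>s+2\rho$.* Every $y\in Y$ is masked at more than $2\rho$ positions where $a$ is unmasked. Draw $\lceil\rho\rceil$ unmasked positions of $a$ independently and uniformly. They miss all masked positions of a given $y$ with probability at most $e^{-2\rho^2/L}=e^{-2\lambda}$. Since $|Y|\le2e^\lambda$, there is a list $I$ of at most $\lceil\rho\rceil$ unmasked positions of $a$ such that every $y\in Y$ is masked somewhere in $I$. This list is admissible because it is short.

For each $i\in I$, choose a token $b^i\in A^i\setminus\{a^i\}$. Let $S$ be the linear operator that acts on each position $i\in I$ by
$$\nu\mapsto\big(\nu(a^i)-\nu(b^i)\big)\,e_{a^i},$$
and acts as the identity elsewhere. At these positions it fixes $e_{a^i}$ and annihilates $e_m$. Therefore $S\Pi_I=\Pi_I$ and $S\mu=0$. Applying $S$ to (8) gives $\Pi_I\mu=-SE$, and hence
$$\mu=E-SE.$$
The operator $S$ sends each $\mu_y$ to $0$ or to $\pm\mu_{y'}$ with $|y'|=|y|$. So this representation has the required sizes and cost at most $4LNC$. ∎

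### A.2 Gaussian Noise under Adaptive Queries

**Lemma A.2 (Hiding a deviation).** *Let $g$ be a standard Gaussian vector, and let $\zeta$ be an independent random element. For each $y$ in a finite set $\mathcal Y$, fix a number $\alpha_y$, a vector $b_y$ and a real function $D_y$ of $\zeta$. Suppose that every coefficient vector $(c_y)$ with at most $Q$ nonzero entries satisfies*
$$\mathbb E\Big(\sum_yc_yD_y\Big)^2\le\gamma^2\Big\|\sum_yc_yb_y\Big\|_2^2.\tag{9}$$
*Oracle 0 answers a query $y$ with $\alpha_y+\langle b_y,g\rangle$. Oracle 1 adds $D_y$ to this answer. For any deterministic algorithm making at most $Q$ adaptive queries in $\mathcal Y$, the two joint laws of $\zeta$ and the transcript are within total variation distance $Q\gamma$.*

*Proof.* Process the queries one at a time. Given earlier queries $y_i$ with answers $o_i$, write
$$b_{y_t}=\sum_{i<t}\theta_ib_{y_i}+b^\perp,$$
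where $b^\perp$ is orthogonal to the earlier vectors. Under either oracle, condition on $\zeta$ and the past. The component of $g$ orthogonal to the earlier vectors is still standard Gaussian. This follows by induction, since each answer reveals only the component of $g$ in a direction determined by the past.

Under Oracle 0, the next answer is therefore Gaussian with mean $\alpha_{y_t}+\sum_{i<t}\theta_i(o_i-\alpha_{y_i})$ and variance $\|b^\perp\|_2^2$. Under Oracle 1, it has the same variance, and its mean is shifted by
$$d=D_{y_t}-\sum_{i<t}\theta_iD_{y_i}.$$
If $b^\perp\ne0$, the distance between these conditional laws is at most $|d|/\|b^\perp\|_2$. If $b^\perp=0$, it equals $\mathbf 1\{d\ne0\}$.

Couple the two runs step by step. The distance between the joint laws is at most the sum of the conditional distances, averaged under Oracle 0. Under that oracle, the transcript is independent of $\zeta$. So (9) gives $\mathbb E[d^2\mid\text{past}]\le\gamma^2\|b^\perp\|_2^2$, and each query contributes at most $\gamma$. ∎

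### A.3 One Level of the Tree

Until the last step of the proof of Theorem 3.1, we do not condition on the coefficients $\xi$. Thus $P$ is a signed measure.

Let $V_r$ be the set of nodes of depth $r$. Call a pattern *$r$-deep* if $|y|\ge r\Delta$ and $y$ fits $A_v$ for some $v\in V_r$. Put $\kappa_r=1+(T-r)\bar g$, and define the truncated measures
$$P_r=\kappa_r\sum_{v\in V_r}\pi_vu_v+\sum_{j\le r}\sum_{v\in V_j}\pi_vG_vu_v,\qquad 0\le r\le T.$$
Then $P_T=P$, and $P_r$ depends only on the boxes and coefficients of depth at most $r$.

**Lemma A.3 (Deep patterns cannot be guessed).** *Let $0\le r<T$. Suppose at most $2K$ patterns are chosen as a function of the boxes and coefficients of depth at most $r$. The probability that one of them is $(r+1)$-deep is at most $3KL\delta$.*

*Proof.* Fix a pattern $y$ with $|y|\ge r\Delta$. The nodes of depth at most $r$ whose boxes it fits form a rooted subtree. If this subtree has at least $L$ non-root nodes, it contains a rooted subtree with exactly $L$ of them.

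Such a subtree is specified by one of at most $4^L$ ordered shapes and a child index for each non-root node. A node of depth $j$ has at most $M_j$ possible indices. Given that $y$ fits its parent's box, $y$ fits its box with probability $e^{-h_j|y|}$, and the deletions at different nodes are independent. By (4), the expected number of such subtrees is at most $(4\delta)^L$.

Take a union bound over the $(N+1)^L$ patterns. Except with probability $(4(N+1)\delta)^L\le\delta$, every pattern of size at least $r\Delta$ fits at most $L$ boxes of depth $r$.

Now condition on data of depth at most $r$ with this property. The chosen patterns are then fixed. By (4), each one of size at least $(r+1)\Delta$ fits a box of depth $r+1$ with probability at most $L\delta$. The total is at most $\delta+2KL\delta$. ∎

**Lemma A.4 (The noise dominates the next level).** *Let $0\le r<T$, and condition on the boxes of depth at most $r$. Let $\varphi$ be a linear combination of at most $2K$ indicators of patterns that are not $r$-deep. Then, with $\gamma=2\sqrt\delta\,\Gamma/\eta$,*
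$$\mathbb E\big[(P_{r+1}-P_r)(\varphi)^2\big]\le\gamma^2\sum_{v\in V_r}\sum_{|z|\le k}\big(\pi_v\eta\,u_v(\varphi\mathbf 1_z)\big)^2 .$$

*Proof.* We have $P_{r+1}-P_r=\sum_{v\in V_r}\pi_vD_v$, where
$$D_v=\frac1{M_{r+1}}\sum_{w\text{ child of }v}\big[(\kappa_{r+1}+G_w)u_w-\kappa_ru_v\big].$$
The bracketed terms are independent over all $v$ and $w$. They have mean zero, because $\mathbb Eu_w=u_v$ and $G_w$ is independent of $u_w$ with constant mean $\bar g=\kappa_r-\kappa_{r+1}$.

By (7), $\mathbb E(\kappa_{r+1}+G_w(x))^2=\kappa_r^2+\eta^2Z\le4$ for every $x$. Jensen's inequality then gives
$$\mathbb E\big[\big((\kappa_{r+1}+G_w)u_w\big)(y)^2\,\big|\,A_w\big]\le4u_w(y)^2 .$$
If $y$ fits $A_v$ and $|y|\le(r+\frac14)\Delta$, it follows from (3) and (5) that
$$\mathbb E\Big(\frac{D_v(y)}{u_v(y)}\Big)^2\le\frac{4e^{h_{r+1}|y|}}{M_{r+1}}\le4\delta.\tag{10}$$

Fix $v\in V_r$, and consider the signed measure $\mu=\varphi u_v$ on $A_v$. Patterns that do not fit $A_v$ contribute nothing to it. The others have size less than $r\Delta$, since they are not $r$-deep. The sides of $A_v$ have size $N-r\ge2$. By Lemma A.1 and (7), we can write $\mu=\sum_yc_y\mu_y$ with $|y|\le(r+\frac14)\Delta$ and $\sum|c_y|\le\Gamma\|\mu\|_k$. Equivalently,
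$$\varphi=\sum_yc_y\,\frac{\mathbf 1_y}{u_v(y)}\quad\text{on }A_v .$$
The measure $D_v$ is supported on $A_v$. Minkowski's inequality and (10) therefore give
$$\mathbb E\,D_v(\varphi)^2\le4\delta\,\Gamma^2\|\mu\|_k^2\le4\delta\,\Gamma^2\sum_{|z|\le k}u_v(\varphi\mathbf 1_z)^2 .$$
Multiply by $\pi_v^2$ and sum over $v$, using that the $D_v$ are independent and centered. ∎

### A.4 Proofs of the Theorems

*Proof of Theorem 3.1.* Fix the sampler's randomness. A query to $p^*$ can be answered from $P(y)$ and $P(\emptyset)$, so we let the sampler query $P$, with one extra query in its first round. On answers that no valid instance could produce, it behaves arbitrarily within its budget. Pad it to $T-1$ rounds, and regard its output as the only query of round $T$. It submits at most $K+2\le2K$ patterns in total.

Write $\Pr_r$ for probability when the whole tree is drawn but the answers come from $P_r$. Let $B_r$ be the event that some query in rounds $1,\dots,r$ is $r$-deep, with $B_0$ empty. An output in $\mathcal G$ is $T$-deep, so it suffices to bound $\Pr_T(B_T)$.

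**Step 1: adding one level.** We claim that, for $0\le r<T$,
$$\Pr\nolimits_{r+1}(B_r\cup B_{r+1})\le\Pr\nolimits_r(B_r\cup B_{r+1})+2K\gamma.\tag{11}$$
Condition on the boxes of depth at most $r$ and the coefficients of depth less than $r$. Apply Lemma A.2 with the following choices:

- $\mathcal Y$ is the set of patterns that are not $r$-deep;
- $g=(\xi_{v,z}-L)$, indexed by $v\in V_r$ and $|z|\le k$;
- $b_y$ has entries $\pi_v\eta\,u_v(\mathbf 1_y\mathbf 1_z)$;
- $\zeta$ consists of the boxes and coefficients of depth $r+1$;
- $D_y=P_{r+1}(y)-P_r(y)$.

Then $P_r(y)=\alpha_y+\langle b_y,g\rangle$ for a fixed number $\alpha_y$. The deviation $D_y$ depends only on $\zeta$, and condition (9) with $Q=2K$ is Lemma A.4.

Run the first $r$ rounds of the sampler, stopping just before any $r$-deep query. The stopped algorithm queries only $\mathcal Y$. The event $B_r$ is the event that it stops. If it does not stop, its transcript determines all queries of rounds $1,\dots,r+1$. So $B_r\cup B_{r+1}$ is determined by that transcript and $\zeta$. Lemma A.2 now gives (11).

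**Step 2: induction.** Under $\Pr_r$, all queries are functions of the data of depth at most $r$. By (11) and Lemma A.3,
$$\Pr\nolimits_{r+1}(B_{r+1})\le\Pr\nolimits_r(B_r)+3KL\delta+2K\gamma .$$
Since $\delta=e^{-648\lambda^3}$ and $\gamma\le2e^{-323\lambda^3+6\lambda^2}$, we obtain
$$\Pr\nolimits_T(B_T)\le T(3KL\delta+2K\gamma)\le e^{-300\lambda^3}.$$

**Step 3: positivity.** Since $M_r\le2e^{L/T}$, the tree has at most $(T+1)2^Te^L\le e^{2L}$ nodes. Each node has at most $(N+1)^L\le L^L$ coefficients. The probability that some coefficient lies outside $(0,2L)$ is at most $2e^{2L}L^Le^{-L^2/2}\le1/2$. Conditioning on the complement therefore at most doubles the bound in Step 2. This proves property 2.

After conditioning, $0<G_v\le2\bar g$ everywhere. The root term gives $P$ full support. The first sum in (6) has mass one and is supported on $\mathcal G$. The weights $\pi_v$ sum to one at each depth, so the second sum has mass at most $2(T+1)\bar g\le e^{-\lambda^3/2}$. This proves property 1. The final assertion follows by using $\mathcal G$ as a test set. ∎

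*Proof of Corollary 3.2.* Take the largest $T$ for which $\lambda\ge(a(a+1)+3)\log L$. Then $T=\Theta_a(\sqrt L/\log^{3/2}L)$ and $2T\le V$. Embed the distribution of Theorem 3.1 in the first $2T$ tokens. Each teacher call costs at most $2TL+1\le L^2$ counting queries, so the sampler uses at most $K$ of them. This gives the lower bound.

Theorem 1 of Anari et al. (2025) samples any distribution on $[V]^L$ from its exact conditional marginals, using $O(\sqrt{L\log V}\log^3L)$ rounds and $O(VL\log L)$ queries in expectation. Stop their algorithm when either quantity exceeds four times its expectation bound. By Markov's inequality, the resulting error is at most $1/2$. ∎

*Proof of Theorem 3.3.* Draw independent pairs $(p_c^*,\mathcal G_c)$ from Theorem 3.1, one for each prompt. Fix $\theta$. Let $s_\theta$ be the probability, given this family, that the student's output on a uniform prompt $c$ lies in $\mathcal G_c$.

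Run the student $K$ times, with independent prompts and randomness. Reveal an entire pair when its prompt is first assigned or queried. Given this history, the unrevealed pairs are still independent with their original law.

Before any run, at most $K(K+1)\le2K^2$ pairs have been revealed. The new prompt is one of them with probability at most $2/K^2$. Otherwise, condition on all the other pairs as well. The run is then a sampler covered by Theorem 3.1, and it succeeds with probability at most $e^{-\lambda^3}\le1/K^2$. Consequently,
$$\mathbb E\,s_\theta^K\le(3/K^2)^K .$$
Markov's inequality and a union bound over $\theta$ give
$$\Pr\big(\exists\,\theta:\ s_\theta>1/K\big)\le2^K(3/K)^K<1 .$$
Fix a family for which $s_\theta\le1/K$ for every $\theta$. Using $\mathcal G_c$ as a test set, we get
$$\mathbb E_c\,\mathrm{TV}(p_{\theta,c},p^*_c)\ge1-e^{-\lambda^3/2}-1/K\ge1-2/K .$$
Finally, apply (1) and the data processing inequality to the indicator of $\mathcal G_c$:
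$$\mathbb E_c\,\mathcal L_{\rm IDLM}(\theta;c)\ge(1-s_\theta)\frac{\lambda^3}2-\log2\ge\frac{\lambda^3}4=\frac{L}{(144\,T)^2}.\qquad∎$$
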